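# Prescribed directional derivatives and tangent cones in infinite dimensional Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The mixed limit of the lower Dini derivatives of a lower semicontinuous function lies between two convex functions: the Rockafellar derivative and the compact derivative of Correa, Gajardo and Thibault. We show that it need not be convex. In every infinite dimensional Banach space we determine exactly which four functions can be these three derivatives and the Dini derivative at a given point, and we do the same for the corresponding tangent cones. In separable Asplund spaces the description extends to the mixed limit of the weak Dini derivatives. Finally, every infinite dimensional Banach space contains a four dimensional Lipschitz graph at each point of which the lower limit of the Bouligand cones is nonconvex.

**Keywords** Directional derivatives · Tangent cones · Upper epi-limit · Josefson–Nissenzweig theorem

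**Mathematics Subject Classification** 49J52 · 49J53 · 46B20

## 1 Introduction

The lower Dini derivative $d^-f$ of a lower semicontinuous (lsc) function is generally not convex in the direction, whereas the derivative $d^\uparrow f$ of Rockafellar [16] always is. Ioffe [10] found that, in finite dimensions, $d^\uparrow f$ coincides with the mixed limit

$$d^Lf(\bar x;\bar v):=\limsup_{x\to_f\bar x}\ \inf_{v\to\bar v}\ d^-f(x;v).$$

Correa, Gajardo and Thibault [7] examined what remains of this formula in an arbitrary Banach space. They introduced a derivative $f^{\mathcal K}$ in which the directions are confined to compact sets, and they proved the last two inequalities of the chain

$$d^-f(\bar x;\cdot)\le d^\uparrow f(\bar x;\cdot)\le d^Lf(\bar x;\cdot)\le f^{\mathcal K}(\bar x;\cdot).\tag{1}$$

They also obtained $d^\uparrow f=d^Lf$ for convex functions and for compactly epi-Lipschitzian ones. Related formulas are given by Lassonde [12]. Thus $d^Lf$ is trapped between two convex functions, and it is convex in all these cases. Is it always convex? Is the last inequality in (1) an equality? More generally, which links between the four derivatives are missing from (1)?

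The geometrical counterpart of $d^Lf$ is the lower limit $T_L$ of the Bouligand tangent cones. In finite dimensions it equals the Clarke cone $T_C$, by the results of Cornet [6] and Penot [13]. Treiman [17] proved $T_L\subset T_C$ in every Banach space and gave an example of strict inclusion. Borwein and Strójwas [2] introduced the convex cone $F\subset T_L$ that underlies $f^{\mathcal K}$, and showed that the three cones agree for compactly epi-Lipschitzian sets. The lower limit $T_L^w$ of the weak sequential Bouligand cones equals $T_C$ in reflexive spaces [3], and is contained in it in Asplund spaces [11]. These works give inclusions, sufficient conditions for equality and individual counterexamples. We know of no earlier description of the cones that actually occur, nor of an example where $T_L$ is nonconvex.

Our purpose is to give that description. Besides (1) and the convexity of $d^\uparrow f$ and $f^{\mathcal K}$, one always has, at a fixed point,

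$$d^-f(v+w)\le d^-f(v)+d^\uparrow f(w),\qquad d^Lf(v+w)\le d^Lf(v)+f^{\mathcal K}(w).\tag{2}$$

The first inequality is classical. We prove that, in every infinite dimensional Banach space, *there is no other link*. Any four functions whose epigraphs are closed cones and which obey these rules are the four derivatives, at one point, of a continuous function. The analogous statement holds for closed sets. In particular, every closed cone is the cone $T_L$ of a closed set whose Clarke cone is the whole space.

Section 2 fixes the notation. Section 3 establishes the general links and describes $f^{\mathcal K}$ exactly in terms of Dini derivatives. Section 4 contains the main theorem. In Sect. 5 we prescribe also the weak mixed limit, in separable spaces that are neither reflexive nor Schur, and we deduce that a Banach space is reflexive if and only if this limit is always convex. Section 6 shows that the convexity of $T_L$ may fail at all the points of a set at once.

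## 2 Preliminaries

All Banach spaces are real. We write $B(x,\delta)$ and $B[x,\delta]$ for open and closed balls, $\mathrm d_A$ or $\mathrm d(\cdot,A)$ for the distance to $A$, and $\rightharpoonup$ for weak convergence. Cones contain $0$ and need not be convex. The notation $x\to_S\bar x$ means $x\to\bar x$ with $x\in S$, and $x\to_f\bar x$ means $(x,f(x))\to(\bar x,f(\bar x))$. In both cases $x=\bar x$ is allowed. A space is *Schur* if its weakly convergent sequences converge in norm.

**Definition 1** Let $S$ be a closed subset of a Banach space and $\bar x\in S$.

- The Bouligand cone $T_B(S;\bar x)$ consists of the limits of sequences $(v_k)$ such that $\bar x+t_kv_k\in S$ for some $t_k\to0^+$. Taking weak limits gives $T_B^w(S;\bar x)$.
- $v\in T_C(S;\bar x)$ if $t^{-1}\mathrm d_S(x+tv)\to0$ as $x\to_S\bar x$ and $t\to0^+$.
- $v\in T_L(S;\bar x)$ if $\mathrm d(v,T_B(S;x))\to0$ as $x\to_S\bar x$. Using $T_B^w$ gives $T_L^w(S;\bar x)$.
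- $v\in F(S;\bar x)$ if for every $\delta>0$ there is a compact set $K\subset B(v,\delta)$ such that $x+tK$ meets $S$ for all $x\in S$ near $\bar x$ and all small $t>0$.

Apart from $T_B^w$, these cones are closed. We put

$$\rho_S(x;v):=\liminf_{t\to0^+}t^{-1}\mathrm d_S(x+tv).$$

Then $\rho_S(x;v)\le\mathrm d(v,T_B(S;x))$, and $\rho_S(x;v)=0$ exactly when $v\in T_B(S;x)$.

**Definition 2** Let $f:X\to\mathbb R\cup\{+\infty\}$ be lsc and finite at $\bar x$, and let $\Delta(x,t,v):=t^{-1}[f(x+tv)-f(x)]$. We set

$$\begin{aligned}
d^-f(\bar x;\bar v)&:=\liminf_{v\to\bar v,\ t\to0^+}\Delta(\bar x,t,v),\\
d^\uparrow f(\bar x;\bar v)&:=\sup_{\delta>0}\ \limsup_{x\to_f\bar x,\ t\to0^+}\ \inf_{v\in B(\bar v,\delta)}\Delta(x,t,v),\\
d^Lf(\bar x;\bar v)&:=\sup_{\delta>0}\ \limsup_{x\to_f\bar x}\ \inf_{v\in B(\bar v,\delta)}d^-f(x;v),\\
f^{\mathcal K}(\bar x;\bar v)&:=\sup_{\delta>0}\ \inf_{\substack{K\subset B(\bar v,\delta)\\ K\text{ compact}}}\ \limsup_{x\to_f\bar x,\ t\to0^+}\ \inf_{v\in K}\Delta(x,t,v).
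\end{aligned}$$

The weak Dini derivative $d_w^-f(\bar x;\bar v)$ is the infimum of $\liminf_k\Delta(\bar x,t_k,v_k)$ over all $v_k\rightharpoonup\bar v$ and $t_k\to0^+$. Putting it in place of $d^-f$ in the third line defines $d^L_wf$.

The epigraphs of $d^-f$, $d^\uparrow f$, $d^L_wf$, $d^Lf$ and $f^{\mathcal K}$, as functions of the direction, are respectively the cones $T_B$, $T_C$, $T_L^w$, $T_L$ and $F$ of $\operatorname{epi}f$ at $\bar z=(\bar x,f(\bar x))$; see [7, (7)–(9) and (38)]. For the two mixed limits, recall that the epigraph of an upper epi-limit is the lower limit of the epigraphs. One also uses that $(x,s)\to\bar z$ in $\operatorname{epi}f$ forces $x\to_f\bar x$, and that the cones $T_B$ and $T_B^w$ of $\operatorname{epi}f$ at $(x,s)$ contain those at $(x,f(x))$.

A function $p:X\to[-\infty,+\infty]$ will be called *conic* if its epigraph is a closed cone. We use the convention $(+\infty)+(-\infty)=+\infty$. The inequality $q(v+w)\le q(v)+p(w)$ for all $v,w$ then means $\operatorname{epi}q+\operatorname{epi}p\subset\operatorname{epi}q$.

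We shall use the following known results: $T_L\subset T_C$ in every Banach space [17]; $T_L=T_C$ in finite dimensions [6,13]; $T_L^w\subset T_C$ in Asplund spaces [11]; and $T_L^w=T_C$ in reflexive spaces [3].

## 3 General links between directional derivatives

**Definition 3** A quadruple $(P,L,C,T)$ of closed cones is *admissible* if $P$ and $C$ are convex and

$$P\subset L\subset C\subset T,\qquad L+P\subset L,\qquad T+C\subset T.$$

**Proposition 1** *For a closed set $S$ and $\bar x\in S$, the quadruple $(F,T_L,T_C,T_B)$ of cones of $S$ at $\bar x$ is admissible. Moreover, $T_L\subset T_L^w$ and $T_L^w+F\subset T_L^w$.*

*Proof* The convexity of $T_C$ and the inclusion $T_B+T_C\subset T_B$ are classical, and $T_L\subset T_C$ was recalled above. The convexity of $F$ (see [2]) is obtained by adding the compact sets of Definition 1. The inclusion $T_L\subset T_L^w$ is obvious.

Let $w\in F$ and $\delta>0$, and let $K\subset B(w,\delta)$ be the associated compact set. If $x\in S$ is near $\bar x$ and $x+t_kv_k\in S$ with $v_k\rightharpoonup v'$ and $t_k\to0^+$, then for large $k$ there is $w_k\in K$ with $x+t_k(v_k+w_k)\in S$. A subsequence of $(w_k)$ converges in norm. Hence, for every $v$,

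$$\mathrm d(v+w,T_B^w(S;x))\le\mathrm d(v,T_B^w(S;x))+\delta,$$

and the same holds with $T_B$. This gives $T_L^w+F\subset T_L^w$ and $T_L+F\subset T_L$. In particular $F\subset T_L$. ∎

Applied to epigraphs, the proposition yields (1) and (2). The next theorem allows us to compute $T_C$ and $F$ by examining the points of $S$ one at a time. Part (a) goes back to Penot [14].

**Theorem 1** *Let $S$ be a closed subset of a Banach space and $\bar x\in S$.*

(a) *$v\in T_C(S;\bar x)$ if and only if $\rho_S(x;v)\to0$ as $x\to_S\bar x$.*

(b) *$v\in F(S;\bar x)$ if and only if, for every $\delta>0$, some compact subset of $B(v,\delta)$ meets $T_B(S;x)$ for all $x\in S$ near $\bar x$.*

The proof rests on a lemma which is a set version of the multidirectional mean value inequality [1,5]. Its ordering argument is the standard one of [4,14].

**Lemma 1** *Let $D$ be a bounded convex set and $r>0$. Assume that for all $x\in S\cap B(\bar x,r)$ and $\alpha>0$ there is $t\in\,]0,\alpha[$ such that $x+t(D+B[0,\alpha])$ meets $S$. Then $\inf_{v\in D}\mathrm d_S(x_0+\tau v)=0$ for all $x_0\in S$ near $\bar x$ and all small $\tau>0$.*

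*Proof* Let $x_0\in S\cap B(\bar x,r/2)$, let $\tau(1+\sup_{v\in D}\|v\|)<r/2$, and let $0<\alpha<1$. Denote by $D_\alpha$ the closure of $D+B[0,\alpha]$. On $S\times[0,\tau]$ put $(x,t)\preceq(x',t')$ when $t\le t'$ and $x'-x\in(t'-t)D_\alpha$. This is an order because $D_\alpha$ is convex.

A chain is the graph of a Lipschitz map of $t$, so by completeness it has an upper bound. Zorn's lemma gives a maximal element $(x,t)\succeq(x_0,0)$. Since $x\in B(\bar x,r)$, the assumption forces $t=\tau$. Hence the infimum is at most $\tau\alpha$. ∎

*Proof (Theorem 1)* Both conditions are clearly necessary. If $\rho_S(x;v)<\delta$ for all $x\in S$ near $\bar x$, Lemma 1 with $D=B[v,\delta]$ gives $\mathrm d_S(x_0+\tau v)\le\tau\delta$. This proves (a). For (b), take for $D$ the closed convex hull of the given compact set. It is a compact subset of $B(v,\delta)$, so the infimum in Lemma 1 is attained. ∎

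Applying (b) to $\operatorname{epi}f$, we can replace the inequality $d^Lf\le f^{\mathcal K}$ of [7] by an exact formula.

**Corollary 1** *For every lsc function $f$ on a Banach space, finite at $\bar x$,*

$$f^{\mathcal K}(\bar x;\bar v)=\sup_{\delta>0}\ \inf_{\substack{K\subset B(\bar v,\delta)\\ K\text{ compact}}}\ \limsup_{x\to_f\bar x}\ \inf_{v\in K}d^-f(x;v).$$

## 4 Functions and sets with prescribed derivatives

We now prove the converse of Proposition 1.

**Theorem 2** *Let $X$ be an infinite dimensional Banach space.*

(a) *There is a closed set $S\subset X$ containing $0$ with*

$$F(S;0)=P,\qquad T_L(S;0)=L,\qquad T_C(S;0)=C,\qquad T_B(S;0)=T\tag{3}$$

*if and only if $(P,L,C,T)$ is admissible.*

(b) *There is a lsc function $f$ on $X$, finite at $0$, with*

$$d^-f(0;\cdot)=p_1,\quad d^\uparrow f(0;\cdot)=p_2,\quad d^Lf(0;\cdot)=p_3,\quad f^{\mathcal K}(0;\cdot)=p_4\tag{4}$$

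*if and only if $p_1\le p_2\le p_3\le p_4$ are conic, $p_2$ and $p_4$ are convex, and*

$$p_1(v+w)\le p_1(v)+p_2(w),\qquad p_3(v+w)\le p_3(v)+p_4(w)\qquad\forall\,v,w\in X.$$

*In that case $f$ can be chosen real valued and continuous.*

Sets and epigraphs are treated together in the following statement.

**Proposition 2** *Let $(P,L,C,T)$ be admissible in an infinite dimensional Banach space $Z$. Let $u\in P$ be either zero or a unit vector, and put $R:=\mathbb R_+u$. There is a closed set $S$ satisfying (3) and $S\cap(-R)=\{0\}$. If $u\ne0$, then $S$ meets every line parallel to $u$, and $S+su\subset\operatorname{int}S$ for all $s>0$.*

The set $S$ will be obtained by removing from $Z$ countably many thin slabs, grouped in blocks. Each block controls one of the four cones. We need two lemmas. The first is a standard consequence of the Josefson–Nissenzweig theorem [8, Chap. XII], according to which the dual of an infinite dimensional Banach space contains a weak-star null sequence of unit vectors.

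**Lemma 2** *There are $e_j\in Z$ and $e_j^*\in Z^*$ with $\langle e_i^*,e_j\rangle=\delta_{ij}$, $\|e_j^*\|=1$, $\|e_j\|\le3$ and $\langle e_j^*,u\rangle=0$, such that $e_j^*\to0$ weak-star.*

*Proof* Applying that theorem to $Z/\mathbb Ru$ gives a weak-star null sequence of unit functionals $x_n^*$ vanishing at $u$. Suppose the pairs of index $i<j$ have been chosen, and let $E$ be the span of their functionals.

We have $\liminf\mathrm d_E(x_n^*)\ge1/2$. Indeed, if $y_n^*\in E$ and $\|x_n^*-y_n^*\|\le c$ along a subsequence, a norm cluster point $y^*$ of $(y_n^*)$ satisfies $\|y^*\|\le c$ and $1\le c+\|y^*\|$.

Let $e_j^*$ be the normalization of $x_n^*-\sum_{i<j}\langle x_n^*,e_i\rangle e_i^*$, where $n\ge j$ is so large that $\|e_j^*-x_n^*\|<1/j$ and $\mathrm d_E(e_j^*)>1/3$. This distance is the norm of $e_j^*$ on $\bigcap_{i<j}\ker e_i^*$, so $e_j$ can be chosen in that subspace. ∎

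Put $N:=\mathrm d_{-R}$ and $|\cdot|_0:=\mathrm d_{\mathbb Ru}$. The function $N$ is sublinear and nondecreasing in the direction $u$, and

$$|\langle e_j^*,h\rangle|\le|h|_0\le N(h)\le\|h\|\le2\,\mathrm d_R(h)+N(h).\tag{5}$$

For the last inequality, note that $\|h-su\|\le a$ and $\|h+s'u\|\le b$ with $s,s'\ge0$ imply $\|su\|\le a+b$.

For a closed cone $Q$ with $Q+R\subset Q$, define

$$g_Q(h):=\mathrm d_Q(h)+\min\{\mathrm d_R(h),1\}^2 .$$

This function is 3-Lipschitz and nonincreasing in the direction $u$, and $0\le g_Q(h)-\mathrm d_Q(h)\le\min\{\|h\|,\|h\|^2\}$. Write $D^+\varphi(h;v):=\limsup_{t\to0^+}t^{-1}[\varphi(h+tv)-\varphi(h)]$. If $Q'$ is a cone with $Q+Q'\subset Q$, then $\mathrm d_Q(h+tv)\le\mathrm d_Q(h)+t\,\mathrm d_{Q'}(v)$, and so

$$D^+g_Q(h;v)\le\mathrm d_{Q'}(v)+2\min\{\sqrt{g_Q(h)},1\}\,\|v\|.\tag{6}$$

Take $u^*\in Z^*$ with $\|u^*\|\le1$ and $\langle u^*,u\rangle=\|u\|$. Let $\chi(h):=\frac32+\frac1\pi\arctan\langle u^*,h\rangle\in\,]1,2[$ and $t_k:=(k!)^{-2}$, and set

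$$\varphi_k(h):=\min\Big\{g_Q(h),\ \frac{t_{k-1}-N(h)}{k}\Big\}-t_{k+2}\,\chi(h).$$

The function $\varphi_k$ is 4-Lipschitz, and it is strictly decreasing in the direction $u$ when $u\ne0$. Moreover,

$$\varphi_k(h)\ge0\ \Longrightarrow\ g_Q(h)\ge t_{k+2}\ \text{ and }\ N(h)<t_{k-1}.\tag{7}$$

Let $0<\eta\le1/200$ and let $\kappa\ge1/\eta$ be an integer. Let $I$ be either the set of all integers $k\ge\kappa$ (the *full* case) or the set of all multiples of 6 with $k\ge\kappa$ (the *lacunary* case). Given a system as in Lemma 2, the associated *block* is the closed set

$$G:=\{h\in Z:\ |\langle e_k^*,h\rangle|\ge\eta\,\varphi_k(h)\quad\forall k\in I\}.$$

It contains $0$ and satisfies $G+R\subset G$.

**Lemma 3** *A block $G$ has the following properties.*

(a) *If $h_m\in G$ and $N(h_m)\to0$, then $h_m\to0$. In particular $N>0$ on $G\setminus\{0\}$. For each $h\in G$, at most four indices $k\in I$ satisfy $\varphi_k(h)\ge0$.*

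(b) *Let $v\in Z$ and $s>2\eta\,\mathrm d_Q(v)$. For every small $t>0$ there is $w_t$ with $\|w_t-v\|\le15s$ and $|w_t|_0\ge s$, such that $tw_t$ satisfies strictly all the inequalities defining $G$. Hence $\rho_G(0;v)\le30\eta\,\mathrm d_Q(v)$.*

(c) *Let $(v_m)$ be bounded and $\tau_mv_m\in G$, where $t_{k_m+1}\le\tau_m\le t_{k_m}$, $k_m\in I$ and $k_m\to\infty$. Then*

$$\eta\,\mathrm d_Q(v_m)\le|\langle e^*_{k_m},v_m\rangle|+o(1).$$

(d) *$T_B(G;0)=Q$ in the full case, and $T_B(G;0)=Z$ in the lacunary case.*

(e) *If $Q'$ is a cone with $Q+Q'\subset Q$, then $D^+\varphi_k(h;v)\le\mathrm d_{Q'}(v)+3\|v\|/k$ for all $h,v\in Z$ and $k\in I$.*

*Proof* (a) We claim that, for $h\in G$ and $k\in I$,

$$N(h)\le t_{k+2}\ \Longrightarrow\ g_Q(h)<t_{k+1}.\tag{8}$$

Otherwise both terms of the minimum in $\varphi_k(h)$ are at least $t_{k+1}=(k+2)^2t_{k+2}$. As $k\ge1/\eta$, this gives

$$\eta\varphi_k(h)\ge\eta\big((k+2)^2-2\big)t_{k+2}>t_{k+2}\ge|\langle e_k^*,h\rangle|,$$

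contradicting $h\in G$. By (8), $N(h_m)\to0$ implies $\mathrm d_R(h_m)\to0$, and then $h_m\to0$ by (5).

Next, let $i\in I$ be the least index with $\varphi_i(h)\ge0$, and let $j$ be its successor in $I$. Then $g_Q(h)\ge t_{i+2}\ge t_{j+1}$, so $N(h)>t_{j+2}$ by (8). By (7), $\varphi_k(h)<0$ for $k\ge j+3$. Only $i,j,j+1,j+2$ remain.

(b) Define $i$ by $t_{i+1}<t\le t_i$. Put $w_t:=v+s\sum_{|k-i|\le2}\varepsilon_ke_k$, with signs $\varepsilon_k=\pm1$ such that $\varepsilon_k\langle e_k^*,v\rangle\ge0$. Then $\|w_t-v\|\le15s$, and $|\langle e_k^*,w_t\rangle|\ge s$ for $|k-i|\le2$. In particular $|w_t|_0\ge s$. For small $t$ we distinguish three ranges of $k$.

- If $k\le i-3$, then $t_{k+2}\ge i^2t>2t\|w_t\|\ge g_Q(tw_t)$, so $\varphi_k(tw_t)<0$.
- If $k\ge i+3$, then $t_{k-1}<t/(i+2)^2<ts\le N(tw_t)$, so $\varphi_k(tw_t)<0$.
- If $|k-i|\le2$, then $\eta\varphi_k(tw_t)\le\eta t\big(\mathrm d_Q(v)+15s+t\|w_t\|^2\big)<ts\le|\langle e_k^*,tw_t\rangle|$.

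(c) Write $k=k_m$. After division by $\tau_m$, the first term of the minimum in $\varphi_k(\tau_mv_m)$ is at least $\mathrm d_Q(v_m)$, and the second is at least $k-\|v_m\|/k$. Also $t_{k+2}/\tau_m\to0$. The assertion follows.

(d) In the full case use (b) and (c), noting that $e_k^*\to0$ uniformly on compact sets. In the lacunary case take $t=t_i$ with $i\equiv3\pmod 6$ in the proof of (b). The third range then contains no element of $I$, so $s>0$ may be arbitrary.

(e) The upper derivative of a minimum is at most that of any term attaining it. For the second term it is at most $\|v\|/k$. If the first term attains the minimum, then $g_Q(h)\le t_{k-1}/k\le k^{-2}$, and (6) gives the bound $\mathrm d_{Q'}(v)+2\|v\|/k$. The term containing $\chi$ adds at most $\|v\|/k$. ∎

*Proof (Proposition 2)* We proceed in five steps.

**Step 1. The set $S$.** Reindex the system of Lemma 2 as $(e_{n,k},e^*_{n,k})$, with $n\ge0$ and $k\ge1$. Split the positive integers into infinite sets $\mathbb N_C$, $\mathbb N_L$, $\mathbb N_P$. Let $G_n$ be the block built on $(e^*_{n,k})_k$ with the data below. In each row $Q_n+Q_n'\subset Q_n$ and $P\subset Q_n'$.

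| | $Q_n$ | $Q_n'$ | $\eta_n$ | $I_n$ |
|---|---|---|---|---|
| $n=0$ | $T$ | $C$ | $1/200$ | full |
| $n\in\mathbb N_C$ | $C$ | $C$ | $1/200$ | full |
| $n\in\mathbb N_L$ | $L$ | $P$ | $1/(200n)$ | full |
| $n\in\mathbb N_P$ | $P$ | $P$ | $1/(200n)$ | lacunary |

Take $\kappa_0=200$ and $a_0=0$. By Lemma 3(b) with $v=0$, there are points $a_n\to0$, $n\ge1$, that satisfy strictly all the inequalities of $G_0$ and such that

$$\alpha_n:=|a_n|_0>0,\qquad\alpha_{n+1}\le\alpha_n/(n+4).$$

By (7), only finitely many of those inequalities matter near $a_n$, so $a_n\in\operatorname{int}G_0$. For $n\ge1$ choose any $\kappa_n\ge200n$ with $r_n:=t_{\kappa_n-1}\le\alpha_n/2$, and put

$$U_n:=\{z:N(z-a_n)\le r_n\}\subset\{z:\alpha_n/2\le|z|_0\le3\alpha_n/2\}.\tag{9}$$

These closed sets are pairwise disjoint, they omit $0$, and $\sup_{U_n}N\to0$. Outside $U_n$, the right-hand sides of all the inequalities of $a_n+G_n$ are negative. Define

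$$S:=\bigcap_{n\ge0}(a_n+G_n).$$

This closed set contains every $a_n$. For $n\ge1$ it coincides with $a_n+G_n$ near $a_n$. By Lemma 3(d),

$$T_B(S;a_n)=C,\ L,\ Z\quad\text{for }n\in\mathbb N_C,\ \mathbb N_L,\ \mathbb N_P\text{ respectively.}\tag{10}$$

We also have $T_B(S;0)\subset T_B(G_0;0)=T$. Conversely, let $v\in T$ and $s>0$. Apply Lemma 3(b) to $G_0$ with $t=\sqrt{\alpha_n\alpha_{n+1}}$. For large $n$,

$$3\alpha_{n+1}/2<ts\le|tw_t|_0\le t(\|v\|+15s)<\alpha_n/2 .$$

So $tw_t$ lies in no $U_m$ and belongs to $S$. Since $s$ is arbitrary, $T_B(S;0)=T$.

**Step 2. The active inequalities.** The inequalities defining $S$ are indexed by $J:=\{(n,k):k\in I_n\}$. For $j\in J$, let $\Gamma_j$ be the set of points of $S$ at which the $j$-th inequality is an equality. It is closed and contains none of the points $a_n$, $n\ge0$.

*Each $\Gamma_j$ meets only finitely many of the others.* Indeed, suppose $z_m\in\Gamma_j\cap\Gamma_{(n_m,k_m)}$ with distinct pairs $(n_m,k_m)$, and pass to a subsequence. If $n_m=n$ is constant, then $N(z_m-a_n)\to0$ by (7), so $z_m\to a_n$ by Lemma 3(a). If $n_m\to\infty$, then $N(z_m)\to0$ and $z_m\in G_0$, so $z_m\to a_0$. Either case contradicts the closedness of $\Gamma_j$.

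Call $z\in S$ *regular* if it is none of the $a_n$. Then $N(z-a_n)>0$ for all $n\ge0$. By (7) and $\sup_{U_n}N\to0$, all but finitely many of the right-hand sides are negative on one neighborhood of $z$. Hence, near $z$, the set $S$ is defined by the inequalities with indices in

$$A(z):=\{j:z\in\Gamma_j\}.$$

This set has at most eight elements, by Lemma 3(a) and the disjointness of the $U_n$.

**Step 3. Tangent vectors at regular points.** Fix $v\in Z$ and put

$$\sigma_{n,k}:=|\langle e^*_{n,k},v\rangle|+\eta_n\big(\mathrm d_{Q_n'}(v)+3\|v\|/k\big),\qquad\sigma(z):=\max_{j\in A(z)}\sigma_j,$$

with $\sigma(z)=0$ if $A(z)$ is empty. For $j=(n,k)\in A(z)$, choose $\varepsilon_j=\pm1$ with $\varepsilon_j\langle e_j^*,z-a_n\rangle\ge0$. We claim that

$$w(z):=v+2\sigma(z)\sum_{j\in A(z)}\varepsilon_je_j\in T_B(S;z).\tag{11}$$

Let $s>2\sigma(z)$ and $w:=v+s\sum_{j\in A(z)}\varepsilon_je_j$, so that $\|w-v\|\le24s$. Consider the inequality $j=(n,k)\in A(z)$ as we pass from $z$ to $z+tw$. Its left-hand side increases by at least $t(s-|\langle e_j^*,v\rangle|)$. By Lemma 3(e), and since $\varphi_k$ is 4-Lipschitz, its right-hand side increases by at most

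$$t\eta_n\big(\mathrm d_{Q_n'}(v)+3\|v\|/k\big)+96\eta_nst+o(t).$$

As $96\eta_n<1/2$, we get $z+tw\in S$ for small $t>0$. Letting $s$ decrease to $2\sigma(z)$ proves (11). Note that $\|w(z)-v\|\le48\sigma(z)$.

Since $k\ge200n$ on $J$, the quantity $\sigma_{n,k}-\eta_n\mathrm d_{Q_n'}(v)$ tends to $0$ as $(n,k)$ leaves the finite subsets of $J$. We draw two consequences.

(i) *If $v\in C$, then $w(z)\to v$ as the regular point $z$ tends to $0$.* Indeed, for $z$ near $0$ the set $A(z)$ avoids any given finite subset of $J$, and it avoids all pairs $(n,k)$ with $1\le n\le n_0$, for any given $n_0$. Moreover, $\eta_n\mathrm d_{Q_n'}(v)$ vanishes for $n\in\{0\}\cup\mathbb N_C$ and is at most $\|v\|/n$ for the other $n$.

(ii) *If $v\in P$, then $K_v:=\{v\}\cup\{w(z):z\text{ regular}\}$ is compact.* Indeed, for $\epsilon>0$ only finitely many $j$ satisfy $\sigma_j\ge\epsilon$. By Step 2, the points $z$ with $\sigma(z)\ge\epsilon$ then give only finitely many sets $A(z)$, hence finitely many vectors $w(z)$.

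**Step 4. The cones $T_L$, $T_C$ and $F$.** The inclusion $L\subset T_L(S;0)$ follows from (i), (10) and $T_B(S;0)=T$. The opposite inclusion follows from (10) with $n\in\mathbb N_L$.

Let $v\in C$. By Lemma 3(b), $\rho_S(a_n;v)\le30\eta_n\mathrm d_{Q_n}(v)\to0$, and $\rho_S(0;v)=0$. Together with (i) and Theorem 1(a), this gives $v\in T_C(S;0)$.

Conversely, let $v\in T_C(S;0)$ and $\delta>0$. Fix a large $n\in\mathbb N_C$. For all large $k$ there is $v_k\in B(v,\delta)$ with $a_n+t_kv_k\in S$. Lemma 3(c) gives $(\mathrm d_C(v)-\delta)/200\le\delta$. Hence $v\in C$.

Let $v\in P$ and $\delta>0$. Then $v\in T_B(S;a_n)$ for all $n\ge0$. By (i) and (ii), the compact set $K_v\cap B[v,\delta/2]$ meets $T_B(S;z)$ for all $z\in S$ near $0$. Theorem 1(b) gives $v\in F(S;0)$.

Conversely, let $v\in F(S;0)$ and $\delta>0$, and let $K\subset B(v,\delta)$ be the associated compact set. Fix a large $n\in\mathbb N_P$. For all large $k\in I_n$ there is $v_k\in K$ with $a_n+t_kv_k\in S$. By compactness $\langle e^*_{n,k},v_k\rangle\to0$, so $\mathrm d_P(v_k)\to0$ by Lemma 3(c). Thus $\mathrm d_P(v)\le\delta$, and $v\in P$. This completes (3).

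**Step 5. The direction $u$.** Lemma 3(a) gives $G_n\cap(-R)=\{0\}$ for every $n$, hence $S\cap(-R)=\{0\}$. Suppose $u\ne0$, and let $z\in S$ and $s>0$. The point $z+su$ satisfies all the inequalities strictly. It is not one of the $a_n$, because $-su\notin G_n$. By Step 2 it is interior to $S$. Finally, $N$ is bounded on $Z\setminus S$, while $N(z+su)\to\infty$ as $s\to\infty$ for every $z\in Z$. So every line parallel to $u$ meets $S$. ∎

*Proof (Theorem 2)* Necessity is Proposition 1. Sufficiency in (a) is Proposition 2 with $u=0$. For (b), apply Proposition 2 in $Z=X\times\mathbb R$, with $u=(0,1)$, to the epigraphs of $p_4,p_3,p_2,p_1$. The set $S$ is then the epigraph of a lsc function $f_0:X\to[-\infty,+\infty[$ with $f_0(0)=0$. Its strict epigraph is open, so $f_0$ is also upper semicontinuous. The function $f:=\max\{f_0,-1\}$ is real valued and continuous, and its epigraph coincides with $S$ near the origin. ∎

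The first two questions of the introduction are now answered.

**Corollary 2** *Let $X$ be an infinite dimensional Banach space.*

(i) *Every closed cone $L$ is $T_L(S;0)$ for a closed set $S$ with $T_C(S;0)=X$ and $F(S;0)=\{0\}$.*

(ii) *Every conic function $p$ is $d^Lf(0;\cdot)$ for a continuous function $f$ such that $f^{\mathcal K}(0;v)=+\infty$ for all $v\neq0$. If $p\ge0$, one can also require $d^\uparrow f(0;\cdot)=0$.*

*Proof* For (i), use the quadruple $(\{0\},L,X,X)$. For (ii), let $p_3=p$ and let $p_4$ be the indicator function of $\{0\}$. Take $p_1=p_2=-\infty$ in general, and $p_1=p_2=0$ when $p\ge0$. ∎

## 5 The weak Dini derivative

In a Schur space $T_L^w=T_L$, and in a reflexive space $T_L^w=T_C$. We show that in every other separable space $T_L^w$ can take any intermediate position allowed by Proposition 1.

**Theorem 3** *Let $X$ be a separable Banach space that is neither reflexive nor Schur.*

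(a) *Let $(P,L,C,T)$ be admissible, and let $W$ be a closed cone with $L\subset W\subset C$ and $W+P\subset W$. There is a closed set $S$ satisfying (3) and $T_L^w(S;0)=W$.*

(b) *Let $p_1,\dots,p_4$ satisfy the conditions of Theorem 2(b). Let $q$ be conic, with $p_2\le q\le p_3$ and $q(v+w)\le q(v)+p_4(w)$ for all $v,w$. There is a real valued lsc function $f$ satisfying (4) and $d_w^Lf(0;\cdot)=q$.*

We shall insert finite dimensional pieces into some of the holes made in Sect. 4. They are built on curves with noncompact difference quotients. Such curves are a familiar source of examples; see for instance Ponomarev and Turowska [15].

**Lemma 4** *Let $Y$ be a finite dimensional subspace of an infinite dimensional Banach space $Z$. There are $c>0$ and a map $\gamma:[0,\infty[\,\to Z$, of class $C^1$ on $]0,\infty[$ and with $\gamma'$ constant on $[1,\infty[$, such that*

$$c\tau\le\mathrm d_Y(\gamma(\tau))\le\|\gamma(\tau)\|\le\tau,\qquad\|\gamma'(\tau)\|\le4,$$

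*and such that $\gamma(\tau_m)/\tau_m$ converges in norm for no sequence $\tau_m\to0^+$. Furthermore:*

(i) *if $Z$ is not Schur, one can require $\gamma(\tau)/\tau\rightharpoonup0$ as $\tau\to0^+$;*

(ii) *if $Z$ is not reflexive, one can require instead that $\gamma(\tau_m)/\tau_m$ converge weakly for no sequence $\tau_m\to0^+$.*

*Proof* We first choose $(y_k)_{k\ge0}$ in the unit ball so that no sequence $y_m'\in[y_{k_m},y_{k_m+1}]$ with $k_m\to\infty$ converges in norm.

Any normalized basic sequence will do, since then $(y_m')$ is bounded away from $0$ and tends to $0$ coordinatewise. Such a sequence always exists, and in case (i) it can be taken weakly null [8, Chap. V]. In case (ii), Šmulian's theorem [9, V.6.2] provides a decreasing sequence of nonempty closed convex subsets $D_k$ of the unit ball with empty intersection. We take $y_k\in D_k$. A weak limit of $(y_m')$ would belong to every $D_k$, so there is none.

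Since $\dim Y<\infty$, after discarding finitely many terms we have $\mathrm d_Y\ge c>0$ on all the segments $[y_k,y_{k+1}]$. Put $y(r):=y_0$ for $r\le0$, and

$$y(k+\lambda):=y_k+(3\lambda^2-2\lambda^3)(y_{k+1}-y_k)\qquad(0\le\lambda\le1).$$

Then $\|y'\|\le3$, and $\gamma(\tau):=\tau\,y(-\log\tau)$, with $\gamma(0):=0$, has the required properties. ∎

We keep the notation $Z,u,R,P,N,g_Q$ of Sect. 4. Let $Y\ni u$ and $\gamma$ be as in Lemma 4, let $0<\eta\le1$, and let $Q$ be a closed cone with $Q+P\subset Q$. Define

$$\Sigma:=\{y+\eta\gamma(\tau):\ y\in Y,\ \tau\ge g_Q(y)\}.$$

**Lemma 5** *The set $\Sigma$ is closed, contains $0$, and satisfies $\Sigma+R\subset\Sigma$. If $h_m\in\Sigma$ and $N(h_m)\to0$, then $h_m\to0$. Moreover, for $v\in Y$, $h\in\Sigma$ and $\theta:=12\eta\|v\|$, the following hold.*

(a) *$\rho_\Sigma(h;v)\le\theta$.*

(b) *If $v\in Q$, then $\mathrm d(v,T_B(\Sigma;h))\le\theta$. If $v\in P$, then one compact subset of $B[v,\theta]$ meets all the cones $T_B(\Sigma;h)$.*

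(c) *In case (i) of Lemma 4, $\mathrm d(v,T_B^w(\Sigma;h))\le\theta$ and $T_B(\Sigma;0)\subset Q$. In case (ii), $T_B^w(\Sigma;0)\subset Q$.*

*Proof* Clearly $0\in\Sigma$ and $\Sigma+R\subset\Sigma$. For $h=y+\eta\gamma(\tau)\in\Sigma$ we have

$$c\eta\tau\le\mathrm d_Y(h)\le N(h),\qquad\|y\|\le\|h\|+\tau.\tag{12}$$

As $\dim Y<\infty$, the set $\Sigma$ is closed. If $N(h)\to0$, then $\tau\to0$, hence $\mathrm d_R(y)\to0$ and $N(y)\to0$. By (5), $h\to0$.

Suppose $\tau>0$, and put $s:=\mathrm d_P(v)+2\min\{\sqrt\tau,1\}\|v\|\le3\|v\|$. By (6), for $s'>s$ we have $g_Q(y+tv)\le\tau+ts'$ for small $t>0$. Therefore

$$v+\eta s\gamma'(\tau)\in T_B(\Sigma;h)\cap B[v,\theta].$$

When $v\in P$, these vectors together with $v$ form a compact set. Indeed, $\min\{\sqrt\tau,1\}\gamma'(\tau)$ extends continuously by $0$ at $\tau=0$ and is constant for $\tau\ge1$.

Suppose $\tau=0$. Then $h\in R$, so that $h+tv+\eta\gamma(g_Q(tv))\in\Sigma$ for all $t>0$, and $g_Q(tv)/t\to\mathrm d_Q(v)$. Hence $\rho_\Sigma(h;v)\le\eta\,\mathrm d_Q(v)$, and in case (i) we get $v\in T_B^w(\Sigma;h)$. This proves (a), (b) and the first assertion of (c).

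Finally, let $s_m^{-1}(y_m+\eta\gamma(\tau_m))$ converge to $w$, where $s_m\to0^+$, $y_m\in Y$ and $\tau_m\ge g_Q(y_m)$. The convergence is in norm in case (i) and weak in case (ii). By (12) we may assume $\tau_m/s_m\to\lambda\in\mathbb R_+$ and $y_m/s_m\to\bar y$. If $\lambda>0$, then $\gamma(\tau_m)/\tau_m$ converges in the same sense, which is excluded. So $\lambda=0$, $w=\bar y$ and $\mathrm d_Q(w)\le\lim\tau_m/s_m=0$. ∎

*Proof (Theorem 3)* We work in $Z=X$ with $u=0$ for (a). For (b) we work in $Z=X\times\mathbb R$ with $u=(0,1)$, and the five cones are the given epigraphs. If $P=Z$, Theorem 2 suffices, so assume $P\ne Z$.

**Step 1. The set $S$.** Choose finite dimensional subspaces $Y_1\subset Y_2\subset\cdots$ containing $u$, whose union $Y_\infty$ contains dense subsets of $P$, $L$, $W$ and $C$. We run the construction of Proposition 2 for the admissible quadruple $(P,C,C,T)$, with one more requirement on the integers $\kappa_n$, and call the resulting set $S^0$.

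Let $H_L$ and $H_W$ be disjoint infinite subsets of $\mathbb N_P$ whose union $H$ has infinite complement in $\mathbb N_P$. For $n\in H$, let $\Sigma_n$ be the set of Lemma 5 with $Y=Y_n$ and $\eta=1/n$. We use $Q=L$ and case (i) if $n\in H_L$, and $Q=W$ and case (ii) if $n\in H_W$. Choose $\delta_n>0$ with $B[a_n,2\delta_n]\subset G_0$. The additional requirement is that $\kappa_n$ be so large that $r_n\le\delta_n$ and

$$h\in\Sigma_n,\quad N(h)\le2r_n\ \Longrightarrow\ \|h\|\le\delta_n.\tag{13}$$

This is possible by Lemma 5.

Since $P\ne Z$, Lemma 3(c) shows that $0\notin\operatorname{int}G_n$ for $n\in H$. Pick $b_n\notin G_n$ with $\|b_n\|<r_n$. Put $\tilde G_n:=G_n\cup(b_n+\Sigma_n)$ for $n\in H$, and $\tilde G_n:=G_n$ otherwise. Define

$$S:=\bigcap_{n\ge0}(a_n+\tilde G_n).$$

This set is closed, $S+R\subset S$, and $S^0\subset S\subset G_0$. In particular $T_B(S;0)=T$ and $S\cap(-R)=\{0\}$.

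Every point of $S\setminus S^0$ lies in one of the open sets $O_n:=a_n+(Z\setminus G_n)\subset U_n$, $n\in H$. We claim that

$$S\cap O_n=(a_n+b_n+\Sigma_n)\cap O_n.\tag{14}$$

The inclusion from left to right is clear. If $z=a_n+b_n+h\in O_n$ with $h\in\Sigma_n$, then $N(h)\le2r_n$, so $z\in G_0$ by (13). Also $z\notin U_m$ for $m\ne n$. Hence $z\in S$.

**Step 2. The cones of $S$.** Near $a_n$, for $n\ge1$ outside $H$, the sets $S$ and $S^0$ coincide. So Step 4 of the previous proof still gives $T_C(S;0)\subset C$ and $F(S;0)\subset P$. The points $a_n+b_n\in S\cap O_n$ tend to $0$. By (14) and Lemma 5(c), those with $n\in H_L$ give $T_L(S;0)\subset L$, and those with $n\in H_W$ give $T_L^w(S;0)\subset W$.

All these cones are closed, so it suffices to prove the opposite inclusions for $v\in Y_\infty$. At a point $z\in S^0$ we have $T_B(S;z)\supset T_B(S^0;z)$, and we know that $T_L(S^0;0)=C$ and $F(S^0;0)=P$. At a point $z\in S\cap O_n$ we use (14) and Lemma 5 with $\theta=12\|v\|/n$. Here $n\to\infty$ as $z\to0$, by (9).

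- If $v\in C$, Lemma 5(a) and Theorem 1(a) give $v\in T_C(S;0)$.
- If $v\in L$, Lemma 5(b) applies for both $H_L$ and $H_W$, and gives $v\in T_L(S;0)$.
- If $v\in W$, Lemma 5(c) for $H_L$ and Lemma 5(b) for $H_W$ give $v\in T_L^w(S;0)$.
- If $v\in P$, let $K_n\subset B[v,12\|v\|/n]$ be the compact sets of Lemma 5(b). For large $n_0$, the set $\{v\}\cup\bigcup_{n\in H,\,n\ge n_0}K_n$ is compact and lies in any prescribed ball around $v$. Adding the compact set that serves for $S^0$, we get $v\in F(S;0)$ from Theorem 1(b).

This proves (a). In case (b), $S$ is the epigraph of a lsc function $f_0<+\infty$ with $f_0(0)=0$, and we take $f:=\max\{f_0,-1\}$. ∎

An infinite dimensional Asplund space is never Schur. Together with Proposition 1 and the results recalled in Sect. 2, this gives a complete description in the separable Asplund case.

**Corollary 3** *Let $X$ be an infinite dimensional Banach space with separable dual. The cones $(F,T_L,T_L^w,T_C,T_B)$ of the closed subsets of $X$ at their points are exactly the quintuples $(P,L,W,C,T)$ of closed cones such that $(P,L,C,T)$ is admissible and*

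- *$W=C$, if $X$ is reflexive;*
- *$L\subset W\subset C$ and $W+P\subset W$, if $X$ is not reflexive.*

*The corresponding statement holds for the five derivatives of lsc functions.*

The next consequence needs no separability.

**Corollary 4** *Let $X$ be a Banach space.*

(i) *$T_L(S;\bar x)$ is convex for all closed $S\subset X$ and $\bar x\in S$ if and only if $\dim X<\infty$.*

(ii) *$T_L^w(S;\bar x)$ is convex for all closed $S\subset X$ and $\bar x\in S$ if and only if $X$ is reflexive.*

*The same equivalences hold for the convexity of $d^Lf(\bar x;\cdot)$ and $d_w^Lf(\bar x;\cdot)$, respectively, for all lsc functions $f$.*

*Proof* Under the stated conditions the cones equal $T_C$, both in $X$ and in $X\times\mathbb R$. The converse in (i) is Corollary 2. If $X$ is not reflexive, it has a separable nonreflexive closed subspace $X_0$. Take a nonconvex closed cone $L\subset X_0$, and put $W=L$, $P=\{0\}$ and $C=T=X_0$. Apply Theorem 2 in $X_0$ if it is Schur, and Theorem 3 otherwise. The cone $T_L^w(S;0)=L$ is the same in $X_0$ and in $X$. For functions, take the indicator function of $S$. ∎

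*Remark 1* We do not know whether Theorem 3 holds without separability. In spaces that are not Asplund, it does not address the possibility that $T_L^w\not\subset T_C$.

## 6 Failure of convexity at every point

The preceding theorems concern a single point. One might still hope that $T_L=T_C$ holds on a dense subset of every closed set, or at least somewhere. This is not so.

**Theorem 4** *Every infinite dimensional Banach space $X$ contains a closed set $S$, the graph of a Lipschitz map from a four dimensional subspace into a closed complement, such that $T_L(S;z)$ is nonconvex for every $z\in S$. In particular, $T_L(S;z)$ differs from both $F(S;z)$ and $T_C(S;z)$ at every point.*

The proof condenses singularities on a countable set, as is done for curves in [15].

*Proof* Write $X=E\oplus X'$, and identify $E$ with the Euclidean space $\mathbb R^2\times\mathbb R^2$ of points $x=(\xi,\zeta)$. Let $\gamma$ be given by Lemma 4 in $X'$, with $Y=\{0\}$. For $\xi\in\mathbb R^2$ and $s\in\mathbb R$, put

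$$\omega(\xi,s):=\frac{\xi_1^2\xi_2^2}{(|\xi|^2+s^2)^{3/2}}+s,\qquad\omega(0,0):=0 .$$

This function is positively homogeneous and $C^1$ away from the origin, hence Lipschitz. With $\beta(x):=|x|^2/(1+|x|^2)$, set

$$\phi_1(x):=\gamma\big(\omega(\xi,\beta(x))\big),\qquad\phi_2(x):=\gamma\big(\omega(\zeta,\beta(x))\big).$$

Both maps are Lipschitz, vanish at $0$, and are $C^1$ on $E\setminus\{0\}$.

For $v=(\xi,\zeta)$ we have $t^{-1}\omega(t\xi,\beta(tv))\to\omega(\xi,0)$, and this limit is zero exactly when $\xi_1\xi_2=0$. In that case $t^{-1}\phi_1(tv)\to0$. Otherwise $t^{-1}\phi_1(tv)$ converges along no sequence $t\to0^+$. In particular, all four partial derivatives of $\phi_1$ exist at $0$ and vanish there. Those with respect to $\zeta_1$ and $\zeta_2$ are continuous at $0$, because they are bounded by a multiple of $|\nabla\beta|$. The same statements hold for $\phi_2$, with $\xi$ and $\zeta$ interchanged.

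Let $(x_n)$ be distinct points of $E$ such that both the odd and the even terms are dense. Let $i(n)=1$ for odd $n$ and $i(n)=2$ for even $n$. Define

$$\phi(x):=\sum_{n\ge1}2^{-n}\big[\phi_{i(n)}(x-x_n)-\phi_{i(n)}(-x_n)\big],\qquad S:=\{x+\phi(x):x\in E\}.$$

The map $\phi$ is Lipschitz. By dominated convergence, its partial derivatives exist everywhere and are given by the termwise differentiated series, which converge uniformly.

At $x_n$, the sum of all the terms other than the $n$-th has a directional derivative in every direction. Hence the $E$-component $(\xi,\zeta)$ of a vector of $T_B(S;x_n+\phi(x_n))$ satisfies $\xi_1\xi_2=0$ if $n$ is odd, and $\zeta_1\zeta_2=0$ if $n$ is even. By density, for every $z\in S$, the $E$-component of every vector of $T_L(S;z)$ satisfies

$$\xi_1\xi_2=\zeta_1\zeta_2=0.\tag{15}$$

Now let $z=x+\phi(x)$, and suppose that $x$ is not an even term of the sequence. Let $e$ be either of the two coordinate vectors of the variable $\zeta$. Then $\partial_e\phi$ is continuous at $x$. Since $e+\partial_e\phi(x')\in T_B(S;x'+\phi(x'))$ for all $x'\in E$, we obtain $e+\partial_e\phi(x)\in T_L(S;z)$. The sum of these two vectors violates (15), so $T_L(S;z)$ is not convex. If $x$ is an even term, it is not an odd one, and the same argument applies to the variable $\xi$. ∎
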